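\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Cw}{C_{\mathbf{w}}}
\newcommand{\Klow}{\underline{K}}

\title{\bf Gradients of a GAN Critic:\\ A Short Proof of the Neural-Distance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training of a generative adversarial network (GAN) depends on minibatch gradients of its critic. The main theorem of Sohn and Song bounds each coordinate of such a gradient by the neural distance, a Wasserstein or total variation distance, a covariance gap, and a sampling error. This note proves the theorem in about half a page, with no auxiliary lemma and with one argument for all layers and all Lipschitz activations. We also recover the explicit constants of their supplement for the output layer, for linear critics, and for ReLU critics beyond the first layer. In the two remaining cases, the first ReLU layer and smooth activations, counterexamples show that the listed constants are incorrect, and our argument supplies corrected ones.
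\end{abstract}

\section{Introduction}

A generative adversarial network \citep[GAN,][]{good14} fits a generator $G$ so that $G(Z)$, for a reference variable $Z$, imitates a data variable $X$. The fit is judged by a critic $D$ from a network class $\cD$, and the largest gap in means that a critic can detect is the neural distance $d_{\cD}$ \citep{arora17}. Because the critic is learned by stochastic gradient ascent, it is natural to ask how its gradients depend on the mismatch between $X$ and $G(Z)$.

\citet{sohn24} addressed this question in their Theorem~1, which they call their main theorem and use to motivate parallel tempering for GANs. Their proof, in Section~B.4 of their supplement, is the only one known to us. It works with empirical averages, and it needs three lemmas and four technical remarks. Hidden nodes are compared with the empirically optimal critic, separately for ReLU and for smooth activations. Two decompositions of the gradient are then expanded, with stochastic remainders, and averaged. The last three layers are treated one at a time before the general layer.

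Two changes remove most of this work. First, we take the expectation at the outset. Randomness then enters only once, and the two decompositions become one exact identity between numbers. Second, we write a hidden node as a multiple of one admissible critic plus a residual, and we bound each part by the definition of a distance. This eliminates the empirical maximizer, the distinction between activations, and the additional lower bound on the activation's derivative. The residual also accounts for the two cases in which the original constants fail.

Several ingredients come from earlier work. The path expansion, the symmetric form of the three terms, and the use of a critic with a single active path are already in \citet{sohn24}. Single-path critics also appear in the lower bounds of \citet{ji18}. Sums of weight products over paths were studied by \citet{neyshabur15}, and their comparison with Frobenius norms is noted by \citet{theisen19}. \citet[Section~2.1]{zhang18} bound a difference of means by approximating the test function with critics, measuring the residual in the supremum norm. No result of these papers is assumed below.

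Section~\ref{sec:setup} describes the model. Section~\ref{sec:bound} states the bound, compares its constants with the original ones, and shows why two corrections are needed. Section~\ref{sec:disc} discusses its scope. The proofs are in the Supplementary Material (SM), where SM~\ref{sm:thm} is the entire proof of the theorem.

\section{Estimation of the Critic}
\label{sec:setup}

\subsection{Neural distance}

A critic of depth $d$ is given by
\[
A_0(x)=x,\qquad B_j=W_jA_{j-1},\qquad A_j=\kappa_j(B_j)\quad(1\le j<d),\qquad D=W_dA_{d-1},
\]
where $\kappa_j$ acts entrywise and $W_d$ has one row. The generator is a feedforward network of the same kind with vector output. We adopt the assumptions of \citet{sohn24}, with positive constants $M_w(j)$ and $K_\kappa(j)$.
\begin{enumerate}[label=(A\arabic*)]
\item The class $\cD$ consists of all critics of a fixed architecture with $\|W_j\|_F\le M_w(j)$ for every $j$. The generator's weights are bounded as well.
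\item Each $\kappa_j$ is $K_\kappa(j)$-Lipschitz, and the generator's activations are Lipschitz.
\item The supports $\mathcal X$ of $X$ and $\mathcal Z$ of $Z$ are bounded.
\end{enumerate}
Let $Y=G(Z)$. Both $X$ and $Y$ lie in the bounded set $S=\mathcal X\cup G(\mathcal Z)$. For a bounded measurable $f$ on $S$, put
\[
\Delta f=\bE f(X)-\bE f(Y),\qquad \bar f=\tfrac12\{\bE f(X)+\bE f(Y)\}.
\]
The neural distance is $d_{\cD}=\sup_{D\in\cD}\Delta D$. It equals $\sup_{D\in\cD}|\Delta D|$ because $\cD=-\cD$.

The second distance is $d_\kappa=\inf\bE\rho(X,Y)$, where the infimum is over couplings. If every $\kappa_j'$ is Lipschitz, we may take $\rho(x,y)=\|x-y\|$, which gives the 1-Wasserstein distance $d_{W_1}$. For any activations we may take $\rho(x,y)=1\{x\ne y\}$, which gives the total variation distance $d_{\rm TV}$. In both cases, $|\Delta f|\le\bE|f(X)-f(Y)|$ under every coupling, and hence
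\begin{equation}
\label{eq:dual}
|\Delta f|\le[f]\,d_\kappa,\qquad\text{where}\quad [f]=\sup_{x,y\in S,\ x\ne y}\frac{|f(x)-f(y)|}{\rho(x,y)}.
\end{equation}
Thus $[f]$ is the Lipschitz constant of $f$ for $d_{W_1}$ and its oscillation for $d_{\rm TV}$.

\subsection{Gradients from minibatches}

As in the original proof, the current iterates $D=D^{(t)}$ and $G=G^{(t)}$ are held fixed, and we omit $t$. For i.i.d.\ copies $(X_i,Y_i)$ of $(X,Y)$, the minibatch loss is
\[
\hat L_b=\frac1{n_b}\sum_{i=1}^{n_b}\{D(X_i)-D(Y_i)\}.
\]
Its gradient is computed by the chain rule. If $\kappa_j$ has kinks, $\kappa_j'$ denotes a fixed Borel version of its derivative with $|\kappa_j'|\le K_\kappa(j)$. For ReLU we use $\kappa_j'(u)=1\{u>0\}$, and for ReLU and the identity we take $K_\kappa(j)=1$.

Fix a weight $W_{l,r,c}$, with $r=1$ if $l=d$, and let $A=A_{l-1,c}$ be the node that it multiplies. A \emph{path} is a list $k=(k_l,\dots,k_d)$ of node indices, one per layer, with $k_l=r$ and $k_d=1$. With empty products equal to one and $e_r$ a coordinate vector, define
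\begin{gather*}
p_k=\prod_{j=l}^{d-1}\kappa_j'(B_{j,k_j}),\qquad
\Gamma_k=\cov\big(p_k(X),A(X)\big)-\cov\big(p_k(Y),A(Y)\big),\qquad \pi=\max_k|\bar p_k|,\\
M=\prod_{j=l}^dM_w(j),\qquad K=\prod_{j=l}^{d-1}K_\kappa(j),\qquad
\Cw=\|W_{l+1}e_r\|\prod_{j=l+2}^d\|W_j\|_F,
\end{gather*}
where $\Cw=1$ if $l=d$. All these quantities occur in the original constants.

\section{Upper Bound for the Gradients}
\label{sec:bound}

\subsection{One bound for all layers and activations}

The only new object is the \emph{residual}
\[
R=A-\varphi(A),\qquad
\varphi(u)=\frac{M_w(d)}{MK}\,\kappa_{d-1}\big(M_w(d-1)\cdots\kappa_l(M_w(l)u)\cdots\big),
\]
with $\varphi(u)=u$ if $l=d$. It measures how much $A$ is distorted when it is sent to the output along one path with the largest permitted weights.

\begin{theorem}
\label{thm:main}
Suppose (A1--3) hold. For every $l,r,c$,
\begin{equation}
\label{eq:main}
\left|\frac{\partial\hat L_b}{\partial W_{l,r,c}}\right|
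\le \Cw\big(C_{\kappa,1}\,d_{\cD}+C_{\kappa,2}\,d_\kappa+C_{\kappa,3}+\xi\big),
\end{equation}
with the finite constants
\[
C_{\kappa,1}=\frac{\pi}{MK},\qquad
C_{\kappa,2}=|\bar A|\max_k[p_k]+\pi[R],\qquad
C_{\kappa,3}=\max_k|\Gamma_k|,
\]
and a random variable $\xi$ with $\bE\xi^2\le4K^2\sup_SA^2/n_b$. In particular, $\xi=O_p(1/\sqrt{n_b})$.
\end{theorem}

\noindent This is the inequality in Theorem~1 of \citet{sohn24}, under the same assumptions and for both choices of $d_\kappa$, with an explicit remainder. The proof is in SM~\ref{sm:thm}.

\begin{remark}
The only property of the sample that we use is that the pairs $(X_i,Y_i)$ are i.i.d.\ and bounded. Let $Q^\alpha=\alpha X+(1-\alpha)X'$, where $X'$ is an independent copy of $X$ and $\alpha\in[0,1]$ is random. Replacing $X$ and $Y$ by $(Q^\alpha,\alpha)$ and $(G(Z,\alpha),\alpha)$ gives the tempered bound, Corollary~1 of \citet{sohn24}.
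\end{remark}

\subsection{Explicit constants}

The original statement leaves the values of the constants to Sections~A.2 and~B.4.3 of its supplement. Our $\Cw$ and $C_{\kappa,3}$ are the ones given there. Table~\ref{tab:const} shows the values listed for the other two. In it, \emph{smooth} refers to differentiable, non-decreasing activations with $\kappa_j'\ge C_{\kappa'}(j)>0$, and $\Klow=\prod_{j=l}^{d-1}C_{\kappa'}(j)$. The number $L$ is $K$ for $d_{\rm TV}$ and a common Lipschitz constant of the $p_k$ for $d_{W_1}$.

\begin{table}[ht]
\centering
\caption{The constants listed by \citet{sohn24} and their status.}
\label{tab:const}
\medskip
\small
\begin{tabular}{llll}
\toprule
Case & $C_{\kappa,1}$ & $C_{\kappa,2}$ & Status\\
\midrule
$l=d$, or identity & $1/M$ & $0$ & proved as listed\\
ReLU, $1<l<d$ & $\pi/M$ & $|\bar A|$ & proved as listed\\
ReLU, $1=l<d$ & $\pi/M$ & $|\bar A|$ & false; proved with $C_{\kappa,1}$ doubled\\
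Smooth, $l<d$ & $\pi/(M\Klow)$ & $|\bar A|L$ & false; proved with $\pi[R]$ added to $C_{\kappa,2}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}
\label{cor:const}
The constants of Theorem~\ref{thm:main} specialize as follows.
\begin{enumerate}[label=(\roman*)]
\item If $l=d$, or if the activations are the identity, then $C_{\kappa,1}=1/M$ and $C_{\kappa,2}=C_{\kappa,3}=0$.
\item For ReLU, $C_{\kappa,1}=\pi/M$ and $C_{\kappa,2}\le|\bar A|$ whenever $A\ge0$ on $S$, and so for every $l\ge2$. Without the sign condition, \eqref{eq:main} holds with $2\pi/M$ and $|\bar A|$ as its first two constants.
\item For smooth activations, $C_{\kappa,1}\le\pi/(M\Klow)$ and $C_{\kappa,2}\le|\bar A|L+\pi[R]$, where $[R]\le(1-\Klow/K)[A]$.
\end{enumerate}
\end{corollary}

\noindent In (iii), the lower bounds on $\kappa_j'$ are needed only at the arguments that occur in $\varphi(u)$ for $\inf_SA\le u\le\sup_SA$. Hence Tanh and Sigmoid are included.

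\subsection{Necessity of the corrections}

The two departures from Table~\ref{tab:const} cannot be avoided by a longer proof. Let $\mu=\bE[\partial\hat L_b/\partial W_{l,r,c}]$, which does not depend on $n_b$. If $\Cw=1$ and $\bar A=C_{\kappa,3}=0$, then the listed $C_{\kappa,2}$ vanishes. Letting $n_b\to\infty$ in the bound with the listed constants would then give $|\mu|\le C_{\kappa,1}d_{\cD}$.

\begin{proposition}
\label{prop:counter}
Consider critics with scalar input, one node per layer, and $M_w(j)=1$. In each case below, there are networks $D,G$ and variables $X,Z$ with densities on $[-1,1]$ such that (A1--3) hold, $\Cw=1$, $\bar A=C_{\kappa,3}=0$, and the stated relation is satisfied.
\begin{enumerate}[label=(\alph*)]
\item For ReLU, any $d\ge2$, and $l=1$: $\ \mu=2(\pi/M)\,d_{\cD}>0$.
\item For Tanh, any $d\ge2$, and any $l<d$: $\ \mu>\pi\, d_{\cD}/(M\Klow)$.
\item For Tanh, $d=2$, $l=1$, and any $C>0$: $\ \mu>Cd_{\cD}$, where $\pi=1$ and $D,G$ do not depend on $C$.
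\end{enumerate}
\end{proposition}

\noindent By (a), the factor two in Corollary~\ref{cor:const}(ii) is optimal. By (b), the listed smooth constants fail at every hidden layer of every depth. By (c), enlarging $C_{\kappa,1}$ by a factor that depends only on the networks cannot repair them, which is why the correction is placed in $C_{\kappa,2}$.

\begin{remark}
Both failures can be traced to the lemma on hidden nodes in Section~B.4.2 of \citet{sohn24}. Its ReLU case relies on the node being nonnegative, but it is later applied to the input, which may have either sign. Its smooth case moves a derivative from the mean value theorem outside a sum over observations. That derivative varies with the observation, and the summands may have opposite signs.
\end{remark}

\section{Discussion}
\label{sec:disc}

The proof shows what each term in \eqref{eq:main} measures. The three deterministic terms bound the mean of the gradient, while its variance is $\Cw^2\bE\xi^2$. The neural distance enters only through $\Delta A$, and it controls this quantity on its own when the later layers can pass $A$ to the output without distortion.

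Like the original argument, ours concerns a minibatch that is independent of the current weights. It does not address the dependence created by reusing a finite training set. The estimation-error and minimax results of \citet{sohn24} do not rely on the gradient bound and are outside the scope of this note.

\clearpage
\appendix
\begin{center}
{\large\bf Supplementary Material (SM)}
\end{center}

\section{Proof}

\subsection{Theorem~\ref{thm:main}}
\label{sm:thm}

The functions $A$ and $R$ are Lipschitz, hence bounded on $S$, and $|p_k|\le K$. If the $\kappa_j'$ are Lipschitz, so is $p_k$, as a product of bounded Lipschitz functions. Thus the constants are finite.

By the chain rule,
\[
g:=\frac{\partial D}{\partial W_{l,r,c}}=\sum_ka_k\,p_kA,\qquad a_k=\prod_{j=l+1}^dW_{j,k_j,k_{j-1}}.
\]
Let $|W|$ be the entrywise absolute value of $W$. Since $\||W|v\|\le\|W\|_F\|v\|$,
\[
\sum_k|a_k|=|W_d|\cdots|W_{l+1}|\,e_r\le\Cw .
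\]
The minibatch gradient is an average of $n_b$ i.i.d.\ variables $g(X_i)-g(Y_i)$, with mean $\Delta g$ and absolute value at most $2\Cw K\sup_S|A|$. Its distance from $\Delta g$ is therefore $\Cw\xi$, with $\bE\xi^2\le4K^2\sup_SA^2/n_b$ (take $\xi=0$ if $\Cw=0$). As $|\Delta g|\le\Cw\max_k|\Delta(p_kA)|$, it remains to bound $\Delta(p_kA)$.

The mean of a product is the product of the means plus the covariance. Together with $ab-a'b'=\frac{a+a'}2(b-b')+\frac{b+b'}2(a-a')$, this gives
\begin{equation}
\label{eq:product}
\Delta(p_kA)=\bar p_k\,\Delta A+\bar A\,\Delta p_k+\Gamma_k .
\end{equation}
Keep $W_1,\dots,W_{l-1}$, replace $W_l$ by $M_w(l)e_1e_c^\top$, and replace each later $W_j$ by $M_w(j)e_1e_1^\top$. The resulting network belongs to $\cD$ and computes $MK\varphi(A)$. Since $A=\varphi(A)+R$, the definition of $d_{\cD}$ and \eqref{eq:dual} yield
\begin{equation}
\label{eq:node}
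|\Delta A|\le\frac{d_{\cD}}{MK}+[R]\,d_\kappa,\qquad |\Delta p_k|\le[p_k]\,d_\kappa .
\end{equation}
Substituting \eqref{eq:node} into \eqref{eq:product} gives $|\Delta(p_kA)|\le C_{\kappa,1}d_{\cD}+C_{\kappa,2}d_\kappa+C_{\kappa,3}$. \qed

\subsection{Corollary~\ref{cor:const}}

(i) Here $K=1$, $p_k\equiv1$, and $\varphi(u)=u$. Hence $\pi=1$ and $[p_k]=[R]=\Gamma_k=0$.

\medskip\noindent
(ii) Here $K=1$ and $\varphi(u)=u_+=\max\{u,0\}$. Also $0\le p_k\le1$, so $[p_k]\le1$ for $d_{\rm TV}$. If $A\ge0$, then $R=0$. In general, the network in SM~\ref{sm:thm} with $\pm e_c$ in place of $e_c$ computes $M(\pm A)_+$. As $A=A_+-(-A)_+$, we may use $|\Delta A|\le2d_{\cD}/M$ in \eqref{eq:node}.

\medskip\noindent
(iii) We have $\Klow\le K$ and $0\le p_k\le K$, so $[p_k]\le L$ for either distance. The chain rule gives $\Klow/K\le\varphi'\le1$. Thus $u-\varphi(u)$ is $(1-\Klow/K)$-Lipschitz between $\inf_SA$ and $\sup_SA$, which gives the bound on $[R]$. \qed

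\subsection{Proposition~\ref{prop:counter}}

Throughout, $G(z)=z_+-(-z)_+=z$, and $Z$ has the law of $-X$. Every odd function $A$ then has $\bar A=0$. There is only one path, whose index we drop, and $M=K=1$. All weights after layer $l$ will equal one, so $\Cw=1$ and $\mu=\Delta(pA)$.

\paragraph{Proof for (a)} Let $X$ be uniform on $(0,1)$ and set all weights to one. Then $A(x)=x$, $p(X)=1$, and $p(Y)=0$. Hence $\Gamma=0$ and $\pi=\mu=1/2$. The critics in $\cD$ are the functions $\lambda(\pm x)_+$ with $|\lambda|\le1$, so $d_{\cD}=1/2$.

\paragraph{Distributions for (b) and (c)} The Tanh critics are the functions $\lambda h_\theta$, where $|\lambda|\le1$,
\[
h_\theta(x)=\tanh(\theta_n\cdots\tanh(\theta_1x)\cdots),\qquad \theta\in[-1,1]^n,\qquad n=d-1.
\]
For the current critic, take $W_l=0$ and all other weights equal to one. Then $p\equiv1$, and $A$ is the $(l-1)$-fold iterate of Tanh, which is odd. Thus $\pi=1$, $\Gamma=0$, and $\mu=\Delta A$.

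Consider a functional $\ell(h)=\sum_j\gamma_jh^{(j)}(0)$, where $j$ runs over finitely many odd integers and $\gamma_1=1$. Let $\eta$ be an even $C^\infty$ probability density supported in $[-\epsilon,\epsilon]$, with $\epsilon\le1$, and put $f=-\sum_j\gamma_j\eta^{(j)}$. This function is odd, and it is nonzero because $\int xf(x)\,dx=1$. Give $X$ the density $f_+/s$, where $s=\int f_+$. Then $Y$ has density $(-f)_+/s$, and integration by parts gives, for smooth $h$,
\[
s\,\Delta h=\int fh=\sum_j\gamma_j\int\eta\,h^{(j)}\longrightarrow\ell(h)\qquad(\epsilon\to0).
\]
The convergence is uniform over the $h_\theta$, since $h_\theta^{(j)}(x)$ is continuous in $(\theta,x)$ on a compact set. Consequently,
\begin{equation}
\label{eq:limit}
s\mu\to\ell(A),\qquad s\,d_{\cD}\to\sup_\theta|\ell(h_\theta)|.
\end{equation}

\paragraph{Proof for (b)} Take $\ell(h)=h'(0)+h'''(0)/(6n)$ and write $q_j=\theta_1\cdots\theta_j$. Iterating $\tanh u=u-u^3/3+O(u^5)$ gives $h_\theta(x)=q_nx-\frac13q_n\big(\sum_{j=1}^nq_j^2\big)x^3+O(x^5)$. Since $q_n^2\le q_j^2\le1$,
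\[
|\ell(h_\theta)|=|q_n|\Big(1-\frac1{3n}\sum_{j=1}^nq_j^2\Big)\le|q_n|\Big(1-\frac{q_n^2}3\Big)\le\frac23,
\qquad\text{whereas}\qquad \ell(A)=1-\frac{l-1}{3n}>\frac23 .
\]
For Tanh, \citet{sohn24} define $C_{\kappa'}(j)$ as the infimum of $\kappa_j'$ over an interval determined by the bounds on the supports and weights. Our supports have radius at most $\epsilon$, and both weight matrices of $G$ have norm $\sqrt2$, so this interval is $[-2\epsilon,2\epsilon]$. Hence $\Klow\to1$, and \eqref{eq:limit} gives $\mu>d_{\cD}/\Klow$ for small $\epsilon$. If the lower bound on $\kappa_j'$ is required on all of $\mathbb R$, continue Tanh by its tangent lines outside this interval. No critic changes on $[-\epsilon,\epsilon]$.

\paragraph{Proof for (c)} The odd Taylor coefficients of $\tan$ are positive, by $\tan'=1+\tan^2$. Since $\tanh u=-i\tan(iu)$, every odd derivative of Tanh at zero is nonzero. For an integer $m\ge1$, expand $\theta(1-\theta^2)^m=\sum_{j\text{ odd}}b_j\theta^j$ and take $\gamma_j=b_j/\tanh^{(j)}(0)$. Here $A(x)=x$ and $h_\theta(x)=\tanh(\theta x)$, so
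\[
\ell(A)=1,\qquad \sup_{|\theta|\le1}|\ell(h_\theta)|=\sup_{|\theta|\le1}|\theta|(1-\theta^2)^m\le\frac1{\sqrt{2m+1}} .
\]
Choose $m$ with $\sqrt{2m+1}>C$, and then choose $\epsilon$ small in \eqref{eq:limit}. \qed

\end{document}
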